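# A Direct Proof of the Conditioning Theorem for Coherent Nearly-Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pelessoni and Vicig determined the natural extension of a coherent Nearly-Linear (NL) model given an event, and deduced that Vertical Barrier Models (VBM) are stable under conditioning. Their proof rests on the 2-monotonicity of coherent NL models and on Walley's conditioning theorem for 2-monotone lower probabilities. We prove the same result from the definition of coherence alone, using one identity between bets and one explicit probability. The underlying partition is arbitrary, and the conditioning event may have lower probability zero. We also recover their characterisation of dilation, for non-extreme events that are logically independent of the conditioning partition.

**Keywords:** Conditioning · Williams coherence · Natural extension · Nearly-Linear models · Dilation

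## 1 Introduction

A Nearly-Linear (NL) model [1] turns a probability $P_0$ into a lower probability $\underline P$ by applying an increasing affine map and truncating to $[0,1]$. Its best-behaved subfamily, that of Vertical Barrier Models (VBM), contains the $\varepsilon$-contamination, Pari-Mutuel and Total Variation models.

The main theorem of Pelessoni and Vicig [8, Props. 4, 5] gives the natural extension of a coherent NL model conditional on an event $B$, and shows that a VBM remains a VBM. It is the basis of their later study of dilation [9]. Related work treats the conditioning of particular neighbourhood models [6] and the updating of generalised neo-additive capacities [2].

The only proof known to us for all coherent NL models is that of [8], which imports two theorems. The first is that these models are 2-monotone, established in [1] subfamily by subfamily. The second is Walley's formula

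$$\underline E(A|B)=\frac{\underline P(A\wedge B)}{\underline P(A\wedge B)+\overline P(A^c\wedge B)},\tag{1}$$

valid for coherent 2-monotone $\underline P$ with $\underline P(B)>0$ ([10, Thm. 7.2], [11, Sec. 6.4.6]; see also [3,4] for belief functions). Two case analyses then follow, and a separate lemma and proposition deal with $\underline P(B)=0$.

The proof given here needs neither theorem, and uses no envelope or extension theorem in their place. At the price (1), a conditional bet on $A|B$ is a convex combination of two unconditional bets. When the price is 0 or 1, or when $\underline P(B)=1$, this reduces the problem to coherence of $\underline P$. In the remaining case, one chain of inequalities forces the model to be a VBM, and an explicit probability completes the argument.

Some ingredients are borrowed. The value (1), its role as a lower bound, and the idea of attaining both its terms with one probability belong to the classical treatment. The simplification of its denominator for NL models, and the remark that a bet on $A|B$ at price 0 is a bet on $A\wedge B$, appear in [8]. The results are those of [8]; our contribution is the shorter route to them.

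Section 2 fixes the definitions. Section 3 contains the proof, Sect. 4 applies the result to dilation, and Sect. 5 concludes.

## 2 Preliminaries

Let $\mathbb P$ be an arbitrary partition of the sure event $\Omega$ into non-impossible events (atoms), and let $\mathcal A$ be its powerset. Probabilities are only assumed finitely additive, and $I_F$ is the indicator of $F$. Coherence is that of Williams [12], in the form studied in [7].

**Definition 1.** *A real map $\underline P$ on a set $\mathcal D$ of conditional events is* coherent *if, for all $n\ge0$, $A_0|B_0,\dots,A_n|B_n\in\mathcal D$ and $s_0,\dots,s_n\ge0$, the* gain

$$\sum_{i=1}^n s_iI_{B_i}\big(I_{A_i}-\underline P(A_i|B_i)\big)-s_0I_{B_0}\big(I_{A_0}-\underline P(A_0|B_0)\big)$$

*has a non-negative maximum on $B_0\vee\dots\vee B_n$.*

We identify $F$ with $F|\Omega$. Upper probabilities are defined by conjugacy, $\overline P(A|B)=1-\underline P(A^c|B)$. The *natural extension* $\underline E$ of a coherent $\underline P$ to a larger domain is its pointwise smallest coherent extension there.

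For $\underline P$ defined on $\mathcal A$, write $g_F=I_F-\underline P(F)$. Call *purchase* any finite combination of the $g_F$ with non-negative coefficients. Coherence on $\mathcal A$ then means that

$$\max(G-s\,g_F)\ge0\quad\text{for every purchase }G,\ s\ge0,\ F\in\mathcal A.\tag{2}$$

Gains with one or two terms show that coherent values lie in $[0,1]$, that $A|B$ has value 1 if $B\Rightarrow A$, and that a coherent $\underline P$ is monotone on $\mathcal A$. Moreover, if $X\wedge Y=\emptyset$ and $X\vee Y=B$, then

$$\underline P(B)\le\underline P(X)+\overline P(Y)\le\overline P(B).\tag{3}$$

Indeed, the gains $g_B+g_{Y^c}-g_X$ and $g_X+g_{B^c}-g_{Y^c}$ are constant, and equal the two successive differences in (3).

### 2.1 Nearly-Linear Models

**Definition 2.** *Let $P_0$ be a probability on $\mathcal A$, and let $a,b,c$ be reals with $b>0$, $a+b+c=1$. The associated* NL model *assigns 0 to $\emptyset$, 1 to $\Omega$, and to any other $F\in\mathcal A$ the values*

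$$\underline P(F)=\min\{\max\{bP_0(F)+a,0\},1\},\qquad \overline P(F)=\min\{\max\{bP_0(F)+c,0\},1\}.\tag{4}$$

*It is a* VBM *if $a\le0\le c$ and $a+b\ge0$.*

When $a\le0\le c$, Eq. (4) becomes

$$\underline P(F)=\max\{bP_0(F)+a,0\}\ \ (F\ne\Omega),\qquad \overline P(F)=\min\{bP_0(F)+c,1\}\ \ (F\ne\emptyset).\tag{5}$$

Every choice with $a+b\le0$ gives the same *vacuous* model, so the condition $a+b\ge 0$ only removes redundant parameters.

## 3 Conditioning from the Definition of Coherence

We begin with the one probability that the proof requires. (For the extreme points of the set of probabilities dominating a VBM on a finite partition, see [5].)

**Lemma 1.** *Consider an NL model with $a\le0\le c$, and $X,Y\in\mathcal A$ with $X\wedge Y=\emptyset$, $Y\neq\emptyset$. There is a probability $P\ge\underline P$ such that $P(X)=\underline P(X)$ and, if $\underline P(X)>0$, also $P(Y)=\overline P(Y)$. In particular, the model is coherent.*

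*Proof.* Let $\delta$ be the unit mass at an atom implying $Y$. The measure $\mu=bP_0+c\delta$ has total mass $1-a\ge1$. Remove the excess $-a$, taking it from $X$ as far as possible:

$$P=\begin{cases}\mu+a\,\mu(\cdot\wedge X)/\mu(X)&\text{if }\mu(X)+a>0,\\ \mu(\cdot\wedge X^c)/\mu(X^c)&\text{otherwise (then }\mu(X^c)\ge1).\end{cases}$$

Then $P$ is a probability, and $\mu-P$ is non-negative with total mass $-a$. Hence $P\ge\mu+a\ge bP_0+a$, so $P\ge\underline P$. Since $\mu(X)=bP_0(X)$, Eq. (5) gives $P(X)=\underline P(X)$. If this value is positive, then $P(Y)=\mu(Y)=bP_0(Y)+c$, which is $\overline P(Y)$ by (5), being at most 1.

To check (2) for $F\ne\Omega$, take $X=F$, $Y=F^c$. The gain $G-s\,g_F$ has non-negative $P$-expectation, hence a non-negative maximum. The case $F=\Omega$ amounts to $s=0$, as $g_\Omega=0$. □

From now on, fix $B\in\mathcal A\setminus\{\emptyset\}$. Let $\underline E$ be the natural extension of $\underline P$ to $\mathcal A\cup\{A|B:A\in\mathcal A\}$, and $\overline E$ its conjugate. Put

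$$d=bP_0(B)+1-b=bP_0(B)+a+c$$

and, for the event $A\in\mathcal A$ under consideration,

$$X=A\wedge B,\qquad Y=A^c\wedge B,\qquad x=\underline P(X),\qquad y=\overline P(Y).$$

The next two propositions form the conditioning theorem.

**Proposition 1.** *Let $(\underline P,\overline P)$ be a coherent NL model. If $\underline P(B)=0$, then $\underline E(\cdot|B)$ is vacuous: $\underline E(A|B)$ is 1 when $B\Rightarrow A$, and 0 otherwise. If $\underline P(B)>0$, then*

$$\underline E(A|B)=\begin{cases}0&\text{iff }\underline P(A\wedge B)=0,\\[2pt] \dfrac{bP_0(A\wedge B)+a}{d}\in\,]0,1[&\text{iff }\underline P(A\wedge B),\ \overline P(A^c\wedge B)\in\,]0,1[,\\[6pt] 1&\text{iff }\overline P(A^c\wedge B)=0,\end{cases}\tag{6}$$

$$\overline E(A|B)=\begin{cases}0&\text{iff }\overline P(A\wedge B)=0,\\[2pt] \dfrac{bP_0(A\wedge B)+c}{d}\in\,]0,1[&\text{iff }\overline P(A\wedge B),\ \underline P(A^c\wedge B)\in\,]0,1[,\\[6pt] 1&\text{iff }\underline P(A^c\wedge B)=0.\end{cases}\tag{7}$$

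*Proof.* By (3), $x+y\le1$. So if $x,y>0$, both lie in $]0,1[$, no truncation acts in (4), and

$$x=bP_0(X)+a,\qquad y=bP_0(Y)+c,\qquad x+y=d.\tag{8}$$

Extend $\underline P$ by giving $A|B$ the value $\tau=\tau(A)$, defined as follows. If $B\Rightarrow A$, let $\tau=1$. Otherwise let

$$\tau=0\ \text{ if }x=0,\qquad \tau=\frac{x}{x+y}\ \text{ if }x>0.\tag{9}$$

(For $B=\Omega$ this returns $\underline P(A)$.) Let $h_A=I_B(I_A-\tau)$. We show that this extension is $\underline E$. Since $g_{Y^c}=y-I_Y$, for every real $t$ we have

$$I_B(I_A-t)=(1-t)\,g_X+t\,g_{Y^c}+x-t(x+y).\tag{10}$$

**(a)** *Every coherent extension gives $A|B$ a value $t\ge\tau$.*

This is clear if $B\Rightarrow A$. Otherwise, as $t\in[0,1]$, the expression $(1-t)g_X+t\,g_{Y^c}-I_B(I_A-t)$ is a gain. By (10) it is the constant $t(x+y)-x$, which must be non-negative. Hence $t\ge\tau$.

**(b)** *Each $h_A$ is a purchase, and $\max(G-s\,h_A)\ge0$ for every purchase $G$ and $s\ge0$.*

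If $B\Rightarrow A$, then $h_A=0$ and (2) applies. Otherwise (9) and (10) give

$$h_A=(1-\tau)\,g_X+\tau\,g_{Y^c},$$

a purchase. If $\tau\in\{0,1\}$, the inequality is again (2). So let $0<\tau<1$. Then $x,y>0$ and (8) holds.

- If $\underline P(B)=1$, then $x+y=1$ by (3), so $\tau=x$ and $h_A=g_X-x\,g_B$. Apply (2) to $G-s\,h_A=(G+sx\,g_B)-s\,g_X$.
- If $\underline P(B)<1$, note that $\overline P(B)\ge x+y>0$. Then (3), (4) and (8) give
$$d-c=bP_0(B)+a\le\underline P(B)\le d\le\overline P(B)\le bP_0(B)+c=d-a.\tag{11}$$
 Thus $a\le0\le c$, and Lemma 1 provides $P\ge\underline P$ with $P(X)=x$, $P(Y)=y$. Under $P$, the expectation of $G$ is non-negative and that of $h_A$ is zero. The inequality follows.

**(c)** *The extension is coherent.*

By (b), each of its gains $W$ has the form $G-s\,g_F$ or $G-s\,h_A$ with $G$ a purchase. So $\max W\ge0$ on $\Omega$, by (2) or (b). This is what Definition 1 requires, unless all bets are conditional on $B$. In that case $W$ vanishes outside $B$, and we need its maximum on $B$ to be non-negative.

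- Let $\underline P(B)>0$. If $W$ were negative throughout $B$, then for small $\varepsilon>0$ the gain $W+\varepsilon g_B$ would be negative throughout $\Omega$, which we have just excluded.
- Let $\underline P(B)=0$. Then $x=0$ for every $A$, so $h_A$ is either 0, or $I_{A\wedge B}$ with $B\not\Rightarrow A$. Thus each $h_A$ is non-negative and vanishes at some atom of $B$. At an atom of $B$ where the single subtracted term vanishes, $W\ge0$.

By (a) and (c), $\underline E(A|B)=\tau(A)$. This is vacuous when $\underline P(B)=0$. When $\underline P(B)>0$, Eq. (3) shows that $x$ and $y$ are not both zero, and (6) is read off (8) and the definition of $\tau$. Equation (7) is its conjugate. □

**Proposition 2.** *Let $(\underline P,\overline P)$ be a VBM and $\underline P(B)>0$. Then $P_0(B)>0$, $d>0$, and the conditional model is the VBM based on $P_0(\cdot|B)$ with parameters*

$$a_B=\frac ad,\qquad b_B=\frac{bP_0(B)}d,\qquad c_B=\frac cd=1-(a_B+b_B).\tag{12}$$

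*Explicitly,*

$$\underline E(A|B)=\max\{b_BP_0(A|B)+a_B,0\}\ \text{ if }B\not\Rightarrow A,\qquad \underline E(A|B)=1\ \text{ otherwise},\tag{13}$$

$$\overline E(A|B)=\min\{b_BP_0(A|B)+c_B,1\}\ \text{ if }B\not\Rightarrow A^c,\qquad \overline E(A|B)=0\ \text{ otherwise}.\tag{14}$$

*Here $b_B>0$, $a_B\le0$ and $0\le a_B+b_B\le1$, with $a_B+b_B>0$ unless $B=\Omega$ and $a+b=0$.*

*Proof.* The model is coherent by Lemma 1. If $B=\Omega$, then $d=1$ and nothing changes. Otherwise $\underline P(B)=bP_0(B)+a>0$. Hence $P_0(B)>0$, $d=\underline P(B)+c>0$ and $a_B+b_B=\underline P(B)/d\in\,]0,1]$, which gives the claims on the parameters.

Let $B\not\Rightarrow A$, so that $Y\ne\emptyset$. If $x>0$, then $y<1$ by (3), and (5) gives $x+y=d$. So, whether or not $x=0$, Eq. (9) yields

$$\underline E(A|B)=\frac xd=\frac{\max\{bP_0(A\wedge B)+a,0\}}{d}.$$

This is (13), and (14) is its conjugate. □

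Since the vacuous model is a VBM, stability also holds when $\underline P(B)=0$.

By (12), conditioning on $B$ with $\underline P(B)>0$ divides $a$ and $c$ by the same positive number. It therefore preserves the $\varepsilon$-contamination model ($a=0<c$), the Pari-Mutuel Model ($a<0=c$) and the Total Variation Model ($c=-a>0$).

*Remark 1.* Proposition 2 makes two boundary cases of [8, Prop. 5] explicit. The exceptions written there as $A=\Omega$ and $A=\emptyset$ must be read as $A|B=\Omega|B$ and $A|B=\emptyset|B$. Also, the strict inequality $a_B+b_B>0$ stated there fails when $a+b=0$ and $B=\Omega$.

*Remark 2.* The chain (11) explains why the other NL subfamilies need no separate study. If a coherent NL model has $a>0$ or $c<0$, then either $\underline P(B)=1$, or $\underline E(\cdot|B)$ takes only the values 0 and 1. This applies in particular to the coherent Horizontal Barrier Models of [1,8], where $c<0$.

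## 4 An Application to Dilation

Let $\mathcal B\subset\mathcal A\setminus\{\emptyset\}$ be a partition. (Weak) *dilation* occurs for $A$ and $\mathcal B$ when

$$\underline E(A|B)\le\underline P(A)\le\overline P(A)\le\overline E(A|B)\qquad\text{for all }B\in\mathcal B.$$

The event $A$ is *non-extreme* if $\underline P(A)<1$ and $\overline P(A)>0$. It is *logically independent* of $\mathcal B$ if no $B\in\mathcal B$ implies $A$ or $A^c$. The following restates [8, Prop. 9]; the computation (15) is that of [8, Prop. 6].

**Proposition 3.** *In a coherent NL model, let $A$ be non-extreme and logically independent of $\mathcal B$. Dilation occurs iff both conditions below hold for every $B\in\mathcal B$ with $P_0(B^c)>0$:*

*(i) $\underline P(A\wedge B)=0$ or $\underline P(A)\le P_0(A|B^c)$;*

*(ii) $\underline P(A^c\wedge B)=0$ or $P_0(A|B^c)\le\overline P(A)$.*

*Proof.* Fix $B\in\mathcal B$ and put $p=\underline P(A)$. By conjugacy, it suffices to show that $\underline E(A|B)\le p$ iff $P_0(B^c)=0$ or (i) holds. If $x=0$, both sides are true. Otherwise $0<x\le p<1$, so neither $x$ nor $p$ is truncated in (4). As $d=1-bP_0(B^c)$,

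$$dp-x=b\,\big[P_0(A\wedge B^c)-p\,P_0(B^c)\big].\tag{15}$$

It remains to see that $\underline E(A|B)\le p$ iff $dp\ge x$. If $y>0$, this holds because $\underline E(A|B)=x/d$ with $d>0$. If $y=0$, both inequalities fail. Indeed $\underline E(A|B)=1>p$, while $Y\neq\emptyset$ gives $d-x=bP_0(Y)+c\le0$, so that $dp\le xp<x$. □

## 5 Conclusions

The conditioning formulae for coherent NL models, and the stability of VBMs, follow directly from the definition of coherence. Identity (10) expresses each conditional bet through unconditional ones. A dominating probability is needed only when the conditional value lies strictly between 0 and 1 and $\underline P(B)<1$. There (11) shows that the model is a VBM, and the probability is obtained from $bP_0$ by adding mass $c$ to $A^c\wedge B$ and removing mass $-a$ from $A\wedge B$. Neither 2-monotonicity nor the classification of NL models is involved.
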